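\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,mdframed}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{Msg}[1]{\begin{mdframed}\centerline{\bf #1}\smallskip\noindent}{\end{mdframed}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\wm}{w_{\min}}
\newcommand{\um}{u_{\min}}

\title{\bf Competitive Exclusion: How Many Modalities Survive Joint Training of a Deep Network, and Which? (Provably)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A jointly trained multi-modal network often neglects some of its inputs. This modality competition has been derived for particular data models and for linear networks. We show that it follows from depth and from one property of the data: inputs with the same label can be recombined across modalities. Consider a $K$-class late-fusion network whose encoders have arbitrary bounded backbones and end in three or more ReLU layers. With cross-entropy and small weight decay, every interpolating local minimum uses at most $(K-1)^2$ modalities, and the output of every other encoder is exactly zero. A binary classifier therefore keeps exactly one modality. The count and the depth threshold are sharp, and a version holds for i.i.d.\ samples. Without weight decay, for two classes and the exponential loss, we determine the whole joint trajectory. The joint network is at all times a sum of checkpoints of the uni-modal runs, taken at equal areas under their training curves. At depth three or more, once some encoder can finish fitting its data, the run with the smallest total area almost surely wins alone, and all the others stop forever. At depth one or two no run is stopped. This proves the greedy learner hypothesis in a late-fusion setting, for ReLU networks of any width and any initialization scale.
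\end{abstract}

\section{Introduction}

Adding a modality to a classifier should not hurt. Yet Wang et al.~\cite{wang} found that a jointly trained network is often worse than the best uni-modal one. Huang et al.~\cite{huang} explained this by \emph{modality competition}: the encoders race away from their random initialization, and the losers learn almost nothing. Wu et al.~\cite{wu} put forward the related \emph{greedy learner hypothesis}, which says that the trained network relies only on the modality that is fastest to learn.

The theorem of Huang et al.\ concerns a sparse coding model, one trainable layer, small initialization and polynomial time. Its proof reduces training to a tensor power iteration, which is possible because the ReLU is smoothed into a polynomial of degree $q\ge3$ near zero. Practical encoders are deep and use no such smoothing. It is thus unclear whether the mechanism belongs to the model or to deep learning.

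\begin{Msg}{Fundamental Questions}
\it 1. For general deep encoders, how many modalities can survive joint training?\\
2. Which modality survives, and what have the other encoders learned when they stop?
\end{Msg}

\subsection{Our Contributions}

We make no assumption on the features inside a modality. Our main assumption on the data concerns pairing: modalities taken from examples of one class can be recombined into an example of that class. This is weaker than conditional independence given the label. The role of $q$ is taken by the number $L$ of layers in the private head of each encoder.

\begin{itemize}
\item We bound the number of survivors (Theorem~\ref{thm:exclusion}). The bound does not depend on the number of modalities, the sample size, the width or the backbones. It extends to i.i.d.\ samples (Theorem~\ref{thm:iid}) and is sharp (Proposition~\ref{prop:sharp}).
\begin{Msg}{Competitive Exclusion}
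With $L\ge3$ and small weight decay, modalities coexist at an interpolating local minimum only if they distribute their margins over the pairs of classes in linearly independent ways. At most $(K-1)^2$ survive. With two classes, exactly one does.
\end{Msg}
\item For two classes and the exponential loss, we reduce joint training exactly to uni-modal training, for any architecture (Theorem~\ref{thm:area}).
\begin{Msg}{Equal-Area Law}
Each jointly trained encoder retraces its own uni-modal run. At every moment, all these runs have accumulated the same area under their training-loss curves.
\end{Msg}
\item A run that fits its data has finite total area if and only if $L>2$. In that case the smallest area wins and all other encoders stop forever (Theorem~\ref{thm:winner}). The joint network inherits the test error of the winner, which may be the worst modality (Corollary~\ref{cor:fail}).
\end{itemize}

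\paragraph{Scope.} As is usual in work on implicit bias, we assume that training fits the data, and the conclusions concern small weight decay or long training. For non-smooth networks the exclusion theorem describes local minima. For smooth networks it also describes the limit of gradient flow from almost every initialization. The equal-area law covers ReLU dynamics, but needs the exponential loss and a training set of all same-label combinations. We do not treat nonlinear fusion.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:main} states the results, Section~\ref{sec:outline} outlines the proofs, and Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

\section{Related Work}\label{sec:related}

\paragraph{Failure of joint training.} The observations in \cite{wang,wu} led to methods that rebalance the modalities, such as gradient modulation~\cite{peng}, and to methods that give up joint training in favor of ensembles~\cite{du,burenko}. Burenko and Vetrov~\cite{burenko} report late-fusion networks that appear to reach zero training loss before their encoders have learned useful features. The equal-area law gives an exact form of such premature stopping.

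\paragraph{Theory of modality competition.} The starting point of this paper is \cite{huang}. Du et al.~\cite{du} explain modality laziness in an abstract model of features learned in order of ease. Zhang, Latham and Saxe~\cite{zhang} compute the duration of the uni-modal phase for deep linear networks with squared loss and small initialization. They show that it grows with the depth before fusion, and that overfitting can make the bias permanent. Chaudhuri et al.~\cite{chaudhuri} relate modality collapse to shared neurons and low-rank bias, and Pezeshki et al.~\cite{pezeshki} study gradient starvation in linearized networks. To our knowledge, no earlier result bounds the number of surviving modalities, or identifies the winner, for general nonlinear deep encoders.

\paragraph{Sparsity and margins in deep networks.} It is known that weight decay on $L$ layers acts as a concave penalty of exponent $2/L$~\cite{dai,kolb}. Kolb et al.~\cite{kolb} use this deliberately to select modalities. Local minima under concave penalties are known to have linearly independent active columns and no small nonzero entries~\cite{chen}, and we adapt both arguments. Used directly, they bound the number of active branches by a quantity that grows with the sample size. Our main step replaces the examples by the pairs of classes. We also use the smoothed margin of Lyu and Li~\cite{lyu} and the directional convergence theorem of Ji and Telgarsky~\cite{ji}.

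\paragraph{Competition in other fields.} The name and the dimension count come from competitive exclusion in ecology, where species cannot outnumber resources~\cite{macarthur}. The three regimes of Theorem~\ref{thm:winner} parallel those of replicator growth~\cite{szathmary}. Our time change is analogous to Rubin's construction for reinforced urns~\cite{davis90}, in which the first process to explode takes everything. The factorization of an exponential loss over a product set is familiar from RankBoost~\cite{freund}.

\section{Notations}

We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean norm, and $\partial$ for the Clarke subdifferential. A \emph{gradient flow} of $h$ is a locally absolutely continuous curve with $\dot\theta\in-\partial h(\theta)$ for almost every $t\ge0$. \emph{Definable} means definable in a fixed o-minimal expansion of the real field that contains the exponential function. Networks built from linear maps, ReLU, max-pooling, softmax and normalization layers are definable.

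\section{Problem Setup}\label{sec:setup}

\subsection{Data distribution}

An input $X=(X^1,\dots,X^M)$ has $M$ modalities and a label in $[K]$, where $K\ge2$. The training set $\{(X_i,y_i)\}_{i\in[n]}$ contains every class. It carries positive weights $w_i$ that sum to one, and $\wm=\min_iw_i$.

\begin{definition}
The training set is \emph{recombinable} if, whenever examples $i_1,\dots,i_M$ all have label $y$, the input $(X^1_{i_1},\dots,X^M_{i_M})$ also occurs with label $y$.
\end{definition}

\paragraph{Why recombination?} The condition restricts only the support of the data. The weights are arbitrary, so the modalities may be strongly dependent. It holds whenever modalities are paired by label in all possible ways, and for every finitely supported distribution whose modalities are independent given the label, as in co-training~\cite{blum}. An i.i.d.\ sample from a continuous distribution is only approximately recombinable, and Theorem~\ref{thm:iid} covers that case.

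\subsection{Learner Network}

\paragraph{Multi-modal network.} The parameters are $\Theta=(\theta_1,\dots,\theta_M,\omega,b)$ and the logits are
\[
F(X)=b+\sum_{r=1}^M f_r(\theta_r,\omega;X^r)\in\RR^K .
\]
We call $\theta_r$ the \emph{head} of modality $r$. The vector $\omega$, which may be empty, holds all backbone parameters, private or shared. Each $f_r$ is locally Lipschitz and definable in the parameters. There are constants $L$ and $B$ such that, for all $t>0$ and all parameters and inputs considered,
\begin{equation}\label{eq:hom}
f_r(t\theta_r,\omega;x)=t^Lf_r(\theta_r,\omega;x),\qquad \|f_r(\theta_r,\omega;x)\|_\infty\le B\|\theta_r\|^L .
\end{equation}
For example, take any backbone with bounded output, such as a Transformer ending in a normalization, followed by $L$ bias-free linear or ReLU layers. If features are concatenated and passed to a linear classifier, the block of the classifier that reads modality $r$ counts as one of these layers. One layer with the activation $\max(0,z)^q$ has $L=q$.

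Modality $r$ \emph{survives} if $\theta_r\ne0$. Otherwise it has no effect on any prediction. We write $\rho_r=\|\theta_r\|$ and $\rho^2=\sum_r\rho_r^2$.

\paragraph{Margins.} For $j\ne y_i$, put
\[
u^r_{ij}=f_r(\theta_r,\omega;X^r_i)_{y_i}-f_r(\theta_r,\omega;X^r_i)_j,\qquad u_{ij}=b_{y_i}-b_j+\sum_ru^r_{ij},\qquad \um=\min_{i,\,j\neq y_i}u_{ij}.
\]
The \emph{profile} of modality $r$ is the vector $a_r\in\RR^{K(K-1)}$ of its worst margins,
\[
a_r(y,j)=\min_{i:\,y_i=y}u^r_{ij}\qquad(y\ne j).
\]
The bias produces the $(K-1)$-dimensional space of profiles $\cB=\{(\beta_y-\beta_j)_{y\ne j}:\beta\in\RR^K\}$.

\paragraph{Training with weight decay.} The objective is
\[
J(\Theta)=\cL(\Theta)+\frac\lambda2\big(\rho^2+\|\omega\|^2\big),\qquad \cL=\sum_iw_i\ell_i,\qquad \ell_i=\log\Big(1+\sum_{j\ne y_i}e^{-u_{ij}}\Big).
\]
As usual, the bias is not penalized. We call $\Theta$ \emph{interpolating} if $\cL(\Theta)\le\wm/2$.

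\paragraph{Training without weight decay.} Here the labels are $\pm1$, each $f_r(\theta_r;x)$ is scalar, and $\theta_r$ denotes all parameters of encoder $r$. The encoders are locally Lipschitz and definable, and we assume homogeneity only where stated. Modality $r$ has nonempty finite lists $S_r^+$ and $S_r^-$ of training inputs, and the joint network is trained on all same-label combinations. We use the class-balanced exponential loss with the bias kept at its optimum:
\begin{align*}
\cL^{\rm joint}(\theta)&=\min_b\ \frac12\sum_{y=\pm1}\ \operatorname*{avg}_{X\in\prod_rS_r^y}\exp\Big(-y\Big(b+\sum_rf_r(\theta_r;X^r)\Big)\Big),\\
\cL_r(\theta_r)&=\min_b\ \frac12\sum_{y=\pm1}\ \operatorname*{avg}_{x\in S_r^y}\exp\big(-y(b+f_r(\theta_r;x))\big).
\end{align*}
Let $F(\theta;X)$ and $F_r(\theta_r;x)$ be the joint and uni-modal logits with these optimal biases. A \emph{joint run} $\theta(t)$ is a gradient flow of $\cL^{\rm joint}$, and a \emph{uni-modal run} $\nu_r(s)$ is a gradient flow of $\cL_r$. The run $\nu_r$ \emph{fits} if $\cL_r(\nu_r(s))^2<1/(|S_r^+||S_r^-|)$ for some $s$. This is the usual late-phase condition of \cite{lyu,ji}.

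\section{Main Results}\label{sec:main}

\subsection{Joint Training with Weight Decay}

\begin{theorem}[Competitive exclusion]\label{thm:exclusion}
Let $L>2$ and let the training set be recombinable. There is $\lambda_0>0$ such that the following holds for every $\lambda\in(0,\lambda_0)$.
\begin{itemize}
\item[(a)] At every interpolating local minimum of $J$, the profiles of the surviving modalities are linearly independent modulo $\cB$. In particular, at most $(K-1)^2$ modalities survive, and exactly one survives when $K=2$.
\item[(b)] Suppose the encoders are $C^2$ in the parameters. Then gradient flow on $J$ converges. For almost every initialization, if the limit is interpolating then it satisfies the conclusion of (a).
\end{itemize}
\end{theorem}

For $K\ge3$ the theorem is informative even when $M=2$. Two survivors cannot have proportional profiles, so they cannot both separate all pairs of classes equally well. They must divide the work by class. This is the general counterpart of the class-by-class winners in \cite{huang}.

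We next turn to i.i.d.\ samples from a distribution $\mathcal P$. Suppose there are nonempty compact sets $S_y^r$ such that $X\in\prod_rS_y^r$ almost surely given $Y=y$. Suppose also that, for constants $c_0,d>0$,
\begin{equation}\label{eq:ball}
\mathcal P\big(Y=y,\ \max_r\|X^r-x^r\|\le\varepsilon\big)\ge c_0\varepsilon^d\qquad\text{for all }y,\ x\in\textstyle\prod_rS^r_y,\ \varepsilon\in(0,1].
\end{equation}
For example, each class may have a density bounded below on a product of compact smooth manifolds.

\begin{theorem}[I.i.d.\ samples]\label{thm:iid}
Let $L>2$, assume \eqref{eq:ball}, and assume $\|f_r(\theta_r,\omega;x)-f_r(\theta_r,\omega;x')\|_\infty\le B\rho_r^L\|x-x'\|$ for all parameters and inputs. Draw $n$ examples from $\mathcal P$ and set $w_i=1/n$. Let $\lambda_n\to0$ with $\log(1/\lambda_n)\le n^\alpha$ for some $\alpha\in(0,1/d)$, and fix $\gamma>0$. With probability tending to one, the conclusion of Theorem~\ref{thm:exclusion}(a) holds simultaneously at all local minima of $J$ with
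\[
\um\ge\max\{\log K,\ \gamma\rho^L\}.
\]
\end{theorem}

Every polynomial schedule $\lambda_n=n^{-k}$ is allowed. If the network can separate the support of $\mathcal P$ with a positive margin and $\lambda_n\le n^{-2}$, then the margin condition holds, for a suitable $\gamma$ and large $n$, at every point within a fixed factor of the optimal objective value (Appendix~\ref{app:iid}).

\begin{proposition}[Sharpness]\label{prop:sharp}
Each of the following holds for all sufficiently small $\lambda$.
\begin{itemize}
\item[(a)] For every $K\ge2$ and $L>2$, there is a recombinable problem with an interpolating local minimum at which $(K-1)^2$ modalities survive.
\item[(b)] For $K=L=2$ and every $M$, there is a recombinable problem with an interpolating global minimum at which all $M$ modalities survive.
\item[(c)] For $K=2$, $L>2$ and every $M$, there is a non-recombinable problem with interpolating minima, all of which use all $M$ modalities.
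\item[(d)] Let $L>2$ and take any training set. If the network can classify it with positive margins using modality $r$ alone, then $r$ is the only survivor at some interpolating local minimum.
\end{itemize}
\end{proposition}

By (d), the survivor need not be a good modality. It only needs to memorize the training set. To learn which modality wins, we must follow the dynamics.

\subsection{Joint Training without Weight Decay}

The \emph{area} of a uni-modal run is
\[
A_r=\int_0^\infty\cL_r(\nu_r(s))\,ds\in(0,\infty].
\]
A small area means fast learning. It can be read from the training curve of modality $r$ alone.

\begin{theorem}[Equal-area law]\label{thm:area}
For every joint run $\theta(t)$ there are uni-modal runs $\nu_r$ with $\nu_r(0)=\theta_r(0)$, and increasing clocks $s_r(t)$, such that for all $r$ and $t$,
\[
\theta_r(t)=\nu_r(s_r(t)),\qquad \int_0^{s_r(t)}\cL_r(\nu_r(s))\,ds=\tau(t):=\int_0^t\cL^{\rm joint}(\theta(t'))\,dt'.
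\]
The joint logit is $F(\theta(t);X)=\sum_rF_r(\nu_r(s_r(t));X^r)$. Let $A=\min_rA_r$.
\begin{itemize}
\item If $A_r=A$, then $s_r(t)\to\infty$.
\item If $A_r>A$, then $\theta_r(t)\to\nu_r(s_r^*)$, where $s_r^*<\infty$ is the time at which $\nu_r$ has accumulated area $A$.
\end{itemize}
Conversely, every family of uni-modal runs arises from a joint run in this way.
\end{theorem}

A losing encoder is thus precisely an early-stopped uni-modal encoder. Its competitors determine when it stops and have no other effect on it.

At kinks of the ReLU, gradient flow may not be unique. For probabilistic statements, we assume that each encoder resolves this choice by a fixed measurable rule that depends only on its current weights. Formally, $\nu_r$ is given by a Borel semiflow, and the joint run is the one associated with these runs by Theorem~\ref{thm:area}. Such semiflows exist (Appendix~\ref{app:prelim}). The convention is vacuous for $C^2$ encoders.

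\begin{theorem}[The fastest modality takes all]\label{thm:winner}
Let every encoder be positively homogeneous of degree $L\ge1$. If $\nu_r$ fits, then $\|\nu_r(s)\|\to\infty$, the normalized logit $F_r(\nu_r(s);x)/\|\nu_r(s)\|^L$ has a limit $\bar F_r(x)$ for every $x$, and $\bar F_r$ has a training margin $\gamma_r>0$.
\begin{itemize}
\item[(a)] Let $L>2$. Then $A_r<\infty$ if and only if $\nu_r$ fits. Suppose the initializations $\theta_r(0)$ are independent and have densities. Almost surely on the event that some uni-modal run fits, there is a unique modality $r_*$ of smallest area. Its weights diverge, the weights of all other encoders converge, and
\[
F(\theta(t);X)/\|\theta_{r_*}(t)\|^L\longrightarrow\bar F_{r_*}(X^{r_*})\qquad\text{for every }X.
\]
\item[(b)] Let $L\le2$. Then all areas are infinite, so no run is stopped. If $\nu_r$ fits, then as $t\to\infty$ we have $\log\|\theta_r(t)\|\sim2\gamma_r\tau(t)$ when $L=2$, and $\|\theta_r(t)\|\sim\gamma_r\tau(t)$ when $L=1$.
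\end{itemize}
\end{theorem}

\paragraph{Three regimes.} Suppose all uni-modal runs fit. At depth one, every modality keeps a share of the prediction. At depth two, the largest margin eventually dominates, though all encoders keep learning. From depth three on, the \emph{fastest} modality wins, whatever its margin. The degree $q\ge3$ in \cite{huang} therefore plays a role that depth supplies in ordinary ReLU networks.

\begin{corollary}[Failure of joint training]\label{cor:fail}
Take the setting of Theorem~\ref{thm:winner}(a).
\begin{itemize}
\item[(a)] On any test distribution with $\Pr(\bar F_{r_*}(X^{r_*})=0)=0$, the test error of the joint network converges to the limiting test error of the uni-modal network of modality $r_*$.
\item[(b)] Let the initializations be nondegenerate Gaussians, and suppose that encoder $r$ can strictly separate $S_r^+$ from $S_r^-$. Then $r$ wins with positive probability. If the initializations of the other encoders are multiplied by $\sigma\to0$, its winning probability tends to $\Pr(\nu_r\text{ fits})$.
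\end{itemize}
\end{corollary}

Huang et al.\ showed in their model that the joint test error is a weighted average of the uni-modal errors. Part (a) gives such a formula in each run, for general deep encoders. Part (b) applies even to a modality of pure noise that its encoder can memorize. When that modality wins, the error in (a) is $1/2$ on balanced classes, however good the other modalities are.

\section{Proof Outline}\label{sec:outline}

\subsection{Overview of Competitive Exclusion}

\paragraph{Step 1: exchanging one modality for another.} Multiply the output of each encoder by $1+sc_r$ and shift the bias. The logits are linear in $s$, while the penalty is concave because $2/L<1$. Let $m_r$ be the average margin supplied by modality $r$, with examples weighted by their residuals. In suitable units, the penalty has curvature $-(1-2/L)\sum_rc_r^2m_r$. At a local minimum, the curvature of the loss must make up for this.

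\paragraph{Step 2: hard examples are hard in every modality.} The residuals concentrate on the examples of smallest margin. On recombinable data, these examples have nearly the worst margin in each modality at once, so $u^r_{ij}\approx a_r(y_i,j)$. Choosing $c$ along a linear dependence among the profiles leaves their margins almost unchanged. The loss then has curvature only $O(\|c\|_\infty^2\log^2(2/\wm))$. Hence the modalities with large $m_r$ have independent profiles.

\paragraph{Step 3: there are no weak survivors.} Stationarity gives $m_r=\kappa\rho_r^2$ with the same $\kappa$ for all $r$, while $m_r\le2B\rho_r^L$. If $\kappa$ is large, each $m_r$ is therefore zero or large. It remains to prove that $\kappa\to\infty$ as $\lambda\to0$, uniformly over interpolating stationary points. If not, o-minimality yields a curve of counterexamples. Along that curve the smoothed margin must grow like the $L$-th power of the norm, whereas bounded $\kappa$ permits only the second power.

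\subsection{Overview of the Joint Training Process}

The joint loss is the product of the uni-modal losses. Each encoder therefore follows its own gradient, at a speed set by the losses of the others. Measured in area, the runs decouple completely. After a run fits, its norm obeys $d\rho_r/d\tau\asymp\rho_r^{L-1}$, which explodes at a finite area exactly when $L>2$. The first explosion takes infinite real time, so the other runs never get past that area. Ties have probability zero because the remaining area strictly decreases along each flow line.

\section{Conclusions}\label{sec:concl}

Modality competition needs neither a special activation nor a special model of features. On recombinable data it is forced by three private layers, and the number of survivors is limited by the number of classes. In the binary setting that we solve exactly, the winner has the smallest area under its training curve, and the losers are early-stopped copies of their uni-modal selves. Two questions remain open: whether the almost-sure selection in Theorem~\ref{thm:winner} holds for unregularized cross-entropy, and what replaces the profiles under nonlinear fusion.

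\begin{thebibliography}{99}\small
\bibitem{aubin} J.-P. Aubin and A. Cellina. \emph{Differential Inclusions}. Springer, 1984.
\bibitem{blum} A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. COLT, 1998.
\bibitem{burenko} I. Burenko and D. Vetrov. Fusion-free multimodal classification with heterogeneous deep ensembles. arXiv:2607.05019, 2026.
\bibitem{cardona} J. E. Cardona and L. Kapitanski. Semiflow selection and Markov selection theorems. arXiv:1707.04778, 2017.
\bibitem{chaudhuri} A. Chaudhuri et al. A closer look at multimodal representation collapse. arXiv:2505.22483, 2025.
\bibitem{chen} X. Chen, F. Xu and Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. \emph{SIAM J. Sci. Comput.}, 2010.
\bibitem{dai} Z. Dai, M. Karzand and N. Srebro. Representation costs of linear neural networks: analysis and design. NeurIPS, 2021.
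\bibitem{davis90} B. Davis. Reinforced random walk. \emph{Probab. Theory Related Fields}, 1990.
\bibitem{ddkl} D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 2020.
\bibitem{dries} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{du} C. Du et al. On uni-modal feature learning in supervised multi-modal learning. ICML, 2023.
\bibitem{freund} Y. Freund, R. Iyer, R. Schapire and Y. Singer. An efficient boosting algorithm for combining preferences. \emph{JMLR}, 2003.
\bibitem{huang} Y. Huang, J. Lin, C. Zhou, H. Yang and L. Huang. Modality competition: what makes joint training of multi-modal network fail in deep learning? (Provably). ICML, 2022.
\bibitem{ji} Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.
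\bibitem{kolb} C. Kolb, L. Frost, B. Bischl and D. R\"ugamer. Differentiable sparsity via $D$-gating: simple and versatile structured penalization. NeurIPS, 2025.
\bibitem{kurdyka} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 1998.
\bibitem{lee} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent only converges to minimizers. COLT, 2016.
\bibitem{lyu} K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
\bibitem{macarthur} R. MacArthur and R. Levins. Competition, habitat selection, and character displacement in a patchy environment. \emph{PNAS}, 1964.
\bibitem{peng} X. Peng, Y. Wei, A. Deng, D. Wang and D. Hu. Balanced multimodal learning via on-the-fly gradient modulation. CVPR, 2022.
\bibitem{pezeshki} M. Pezeshki et al. Gradient starvation: a learning proclivity in neural networks. NeurIPS, 2021.
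\bibitem{shub} M. Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.
\bibitem{szathmary} E. Szathm\'ary. Simple growth laws and selection consequences. \emph{Trends Ecol. Evol.}, 1991.
\bibitem{wang} W. Wang, D. Tran and M. Feiszli. What makes training multi-modal classification networks hard? CVPR, 2020.
\bibitem{wu} N. Wu, S. Jastrz\k{e}bski, K. Cho and K. J. Geras. Characterizing and overcoming the greedy nature of learning in multi-modal deep neural networks. ICML, 2022.
\bibitem{zhang} Y. Zhang, P. E. Latham and A. Saxe. Understanding unimodal bias in multimodal deep linear networks. ICML, 2024.
\end{thebibliography}

\appendix

\section{Proofs for Joint Training with Weight Decay}

\subsection{Notations and Preliminaries}\label{app:prelim}

Both appendices use the following known facts.
\begin{itemize}
\item[(F1)] A definable subset of $\RR$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection. A definable real function on $(0,\varepsilon)$ is $C^1$ and monotone on some $(0,\varepsilon')$. A definable function on $\RR^k$ is $C^2$ outside a closed null set~\cite{dries}.
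\item[(F2)] If $h$ is locally Lipschitz and definable, then $\partial h$ has a definable graph. Along any locally absolutely continuous curve, for almost every $t$, we have $\frac{d}{dt}h(\theta(t))=\langle g,\dot\theta(t)\rangle$ for all $g\in\partial h(\theta(t))$ \cite[Theorem 5.8]{ddkl}.
\item[(F3)] A bounded gradient flow of a definable $C^1$ function converges to a critical point~\cite{kurdyka}.
\item[(F4)] Let $z$ be a fixed point of a $C^1$ local diffeomorphism whose derivative at $z$ has an eigenvalue of modulus greater than one. Then $z$ has a neighborhood $U$ such that the points whose forward orbit stays in $U$ form a null set \cite[Theorem III.7]{shub}.
\item[(F5)] Let $p_1,\dots,p_N$ be locally Lipschitz, definable and positively homogeneous of a common positive degree. A gradient flow of $\sum_ke^{-p_k}$ that starts at a value below one converges in direction \cite[Theorem 3.1]{ji}.
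\end{itemize}
Let $h$ be locally Lipschitz, definable and bounded below. Its gradient flows exist locally~\cite{aubin}, and (F2) gives $\int\|\dot\theta\|^2\le h(\theta(0))-\inf h$. Thus they have finite length on bounded time intervals and exist for all time. The solution sets are compact and upper semicontinuous in the initial point~\cite{aubin}, and are closed under shifts and concatenation. By \cite[Theorem 1]{cardona}, such a family has a Borel selection with the semigroup property.

\paragraph{Residual weights.} For the rest of this appendix, $L>2$ unless stated otherwise. Let $P_{ij}$ be the softmax probability of class $j$ on example $i$, so that $P_{ij}=P_{iy_i}e^{-u_{ij}}$ for $j\neq y_i$. Define
\[
Z=\sum_i\sum_{j\ne y_i}w_iP_{ij},\qquad p_{ij}=\frac{w_iP_{ij}}Z,\qquad m_r=\EE_p[u^r],\qquad\kappa=\frac\lambda{LZ}.
\]
Here $\EE_p$ is the expectation over pairs $(i,j)$, $j\ne y_i$, under the probability vector $p$. At an interpolating point $\ell_i\le1/2$, so $P_{iy_i}\ge e^{-1/2}>1/2$ for all $i$.

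For $c\in\RR^M$ and $\beta\in\RR^K$, let
\[
\phi_{c,\beta}(s)=J\big(((1+sc_r)^{1/L}\theta_r)_{r\in[M]},\ \omega,\ b+s\beta\big).
\]
By homogeneity this function is smooth near $s=0$, even when $J$ is not. Call $\Theta$ \emph{stable} if $0\in\partial J(\Theta)$, and $\phi_{c,\beta}'(0)=0$ and $\phi_{c,\beta}''(0)\ge0$ for all $c,\beta$. Every local minimum is stable. If $J$ is $C^2$, so is every critical point with a positive semidefinite Hessian.

\subsection{Modality Characterization at Stable Points}

\begin{lemma}\label{lem:orders}
At a stable point,
\begin{equation}\label{eq:first}
m_r=\kappa\rho_r^2\quad\text{for all }r,\qquad\kappa\rho^2=\EE_p[u].
\end{equation}
Moreover, for all $c$ and $\beta$, the variable $v_{ij}=\beta_{y_i}-\beta_j+\sum_rc_ru^r_{ij}$ satisfies
\begin{equation}\label{eq:second}
\EE_p[v^2]\ge\Big(1-\frac2L\Big)\sum_rc_r^2m_r .
\end{equation}
Every survivor satisfies
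\begin{equation}\label{eq:gap}
m_r\ge\kappa^{L/(L-2)}(2B)^{-2/(L-2)}.
\end{equation}
\end{lemma}

\begin{proof}
Along the curve defining $\phi_{c,\beta}$, the margins are $u_{ij}+sv_{ij}$. At $s=0$,
\[
\ell_i'=-\sum_{j\ne y_i}P_{ij}v_{ij},\qquad \ell_i''=\sum_{j\ne y_i}P_{ij}v_{ij}^2-(\ell_i')^2 .
\]
The part of the penalty that varies is $\frac\lambda2\sum_r(1+sc_r)^{2/L}\rho_r^2$. Therefore
\[
\frac{\phi'_{c,\beta}(0)}Z=-\EE_p[v]+\kappa\sum_rc_r\rho_r^2,\qquad
\frac{\phi''_{c,\beta}(0)}Z\le\EE_p[v^2]-\Big(1-\frac2L\Big)\kappa\sum_rc_r^2\rho_r^2 .
\]
The first expression vanishes for all $c,\beta$. This gives $m_r=\kappa\rho_r^2$ and $\EE_p[b_{y_i}-b_j]=0$, and hence \eqref{eq:first}. The second expression then gives \eqref{eq:second}. Finally, $\kappa\rho_r^2=m_r\le2B\rho_r^L$ by \eqref{eq:hom}. If $\rho_r>0$, then $\rho_r^{L-2}\ge\kappa/(2B)$, which gives \eqref{eq:gap}.
\end{proof}

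\subsection{Competitive Exclusion}

Define the slack of an example, and the \emph{recombination defect} of the network, by
\[
D_{ij}=\sum_r\big(u^r_{ij}-a_r(y_i,j)\big),\qquad\Delta=\log\EE_p[e^D].
\]
Every summand of $D_{ij}$ is nonnegative, so $\Delta\ge0$. The next lemma holds for arbitrary paired data.

\begin{lemma}\label{lem:indep}
At a stable point, the profiles of the modalities with $m_r>\frac L{L-2}(\Delta+2)^2$ are linearly independent modulo $\cB$.
\end{lemma}

\begin{proof}
Markov's inequality gives $p(D>s)\le e^{\Delta-s}$. Hence
\[
\EE_p[D^2]\le\int_0^\infty2s\min\{1,e^{\Delta-s}\}\,ds=\Delta^2+2\Delta+2\le(\Delta+2)^2 .
\]
Suppose that a vector $c\ne0$ supported on these modalities, and some $\beta$, satisfy $\sum_rc_ra_r(y,j)+\beta_y-\beta_j=0$ for all $y\ne j$. Then $v_{ij}=\sum_rc_r(u^r_{ij}-a_r(y_i,j))$, so $|v_{ij}|\le\|c\|_\infty D_{ij}$. It follows that
\[
\EE_p[v^2]\le\|c\|_\infty^2(\Delta+2)^2<\Big(1-\frac2L\Big)\sum_rc_r^2m_r,
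\]
which contradicts \eqref{eq:second}.
\end{proof}

\begin{lemma}\label{lem:defect}
Suppose $P_{iy_i}\ge1/2$ for all $i$. Suppose also that, for every $y\ne j$, the examples of class $y$ with $D_{ij}\le\xi$ have total weight at least $\delta$. Then $\Delta\le\xi+\log(2/\delta)$. In particular, $\Delta\le\log(2/\wm)$ at every interpolating point on a recombinable training set.
\end{lemma}

\begin{proof}
Put $a(y,j)=b_y-b_j+\sum_ra_r(y,j)$, so that $u_{ij}=a(y_i,j)+D_{ij}$. Then
\[
\EE_p[e^D]=\frac{\sum_{i}\sum_{j\ne y_i}w_iP_{iy_i}e^{-a(y_i,j)}}{\sum_{i}\sum_{j\ne y_i}w_iP_{iy_i}e^{-a(y_i,j)-D_{ij}}}
\le\frac{\sum_{y\ne j}e^{-a(y,j)}}{\frac\delta2e^{-\xi}\sum_{y\ne j}e^{-a(y,j)}}=\frac{2e^\xi}\delta .
\]
For the last statement, fix $y\ne j$ and choose in each modality an input of class $y$ that attains $a_r(y,j)$. Their combination is a training example with $D_{ij}=0$. Take $\xi=0$ and $\delta=\wm$.
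\end{proof}

\subsection{Stable Points under Small Weight Decay}

\begin{lemma}\label{lem:kappa}
For every $C>0$ there is $\lambda_C>0$ such that, for $0<\lambda<\lambda_C$, every interpolating stable point has $\kappa>C$.
\end{lemma}

\begin{proof}
Following \cite{lyu}, define the smoothed margin $G$ by $\cL=\wm\log(1+e^{-G})$. Let $R^2=\rho^2+\|\omega\|^2$. At an interpolating point, $G\ge G_0:=-\log(e^{1/2}-1)>0$. Since $\ell_i\le\cL/\wm$, we also have $\um\ge G$. So \eqref{eq:first} gives
\begin{equation}\label{eq:kG}
\kappa R^2\ge G\ge G_0 .
\end{equation}
The function $(1-e^{-x})/x$ is decreasing, so
\begin{equation}\label{eq:ZG}
Z=\sum_iw_i(1-e^{-\ell_i})\ge\sum_iw_i\ell_i\,\frac{1-e^{-\cL/\wm}}{\cL/\wm}=\frac{\wm}{1+e^G}.
\end{equation}

Suppose the lemma fails for some $C$. The set of pairs $(\lambda,\Theta)$ such that $\Theta$ is interpolating and stable with $\kappa\le C$ is definable. Its projection to $\lambda$ accumulates at zero. By (F1) the set contains a $C^1$ curve $(\lambda,\Theta(\lambda))$, $0<\lambda<\lambda_1$, along which $R$ is monotone and $R,G$ are $C^1$. On this curve \eqref{eq:kG} gives
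\begin{equation}\label{eq:quad}
G\le CR^2 .
\end{equation}

If $R$ stayed bounded as $\lambda\downarrow0$, then so would $G$. By \eqref{eq:ZG}, $Z$ would stay away from zero, and so $\kappa=\lambda/(LZ)\to0$. This contradicts \eqref{eq:kG}. Hence $R$ increases to infinity as $\lambda$ decreases to zero.

Let a dot denote differentiation with respect to $-\lambda$, so that $\dot R\ge0$. Stationarity says that $-\lambda(\theta_1,\dots,\theta_M,\omega,0)\in\partial\cL(\Theta)$. By (F2), $\dot\cL=-\lambda R\dot R$ almost everywhere. By the definition of $G$, $\dot\cL=-\wm\dot G/(1+e^G)$. Using \eqref{eq:ZG} and then \eqref{eq:kG}, we get
\[
\dot G=\frac{\lambda(1+e^G)}{\wm}R\dot R\ \ge\ \frac\lambda ZR\dot R=L\kappa R\dot R\ \ge\ LG\,\frac{\dot R}R .
\]
Thus $G/R^L$ does not decrease as $\lambda\downarrow0$, and it stays above a positive constant. Since $L>2$ and $R\to\infty$, this contradicts \eqref{eq:quad}.
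\end{proof}

\subsection{Proof of Theorem~\ref{thm:exclusion}}

(a) We prove the conclusion for all interpolating stable points. Choose $C$ so that
\[
C^{L/(L-2)}(2B)^{-2/(L-2)}>\frac L{L-2}\big(\log(2/\wm)+2\big)^2,
\]
and let $\lambda_0=\lambda_C$. By Lemma~\ref{lem:kappa}, \eqref{eq:gap} and Lemma~\ref{lem:defect}, every survivor meets the threshold in Lemma~\ref{lem:indep}. The profiles of the survivors are therefore independent in $\RR^{K(K-1)}/\cB$. This space has dimension $K(K-1)-(K-1)=(K-1)^2$. At least one modality survives, because constant logits cannot interpolate.

(b) The objective is invariant under adding a constant to all coordinates of $b$, and the flow preserves $\sum_jb_j$. So we may restrict to $\sum_jb_j=0$. The sublevel sets of $J$ are then compact. Indeed, the penalty bounds the heads and $\omega$, and then the loss bounds $b$ because every class occurs. By (F3) the flow converges to a critical point.

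We finish with the standard saddle-avoidance argument~\cite{lee}. The time-one map $\Phi$ of the flow is a $C^1$ local diffeomorphism. At a critical point where $\nabla^2J$ has a negative eigenvalue, $D\Phi=\exp(-\nabla^2J)$ has an eigenvalue greater than one. Cover all such points by countably many neighborhoods from (F4). A trajectory that converges to one of these points eventually stays in one of the neighborhoods. Its initial point therefore lies in a countable union of preimages of null sets under iterates of $\Phi$, and this union is null. Every other limit has a positive semidefinite Hessian and is stable, so the proof of (a) applies. \qed

\subsection{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

Write $\Lambda=\log(1/\lambda_n)\to\infty$ and $\varepsilon=1/\Lambda$. We use the metric $\max_r\|x^r-x'^r\|$. Implied constants depend only on $B,L,K,\gamma,c_0,d$.

\paragraph{The sample is nearly recombinable.} In each set $\prod_rS_y^r$, choose a maximal subset with pairwise distances greater than $\varepsilon$. The closed balls of radius $\varepsilon/2$ around its points are disjoint. By \eqref{eq:ball}, there are at most $(2\Lambda)^d/c_0$ points over all classes. The Chernoff bound shows that, except with probability
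\[
\frac{(2\Lambda)^d}{c_0}\exp\Big(-\frac{c_0n}{8\Lambda^d}\Big)\le\frac{2^dn}{c_0}\exp\Big(-\frac{c_0}8n^{1-\alpha d}\Big)\longrightarrow0,
\]
each of these points has at least $nc_0\varepsilon^d/2$ examples of its class within distance $\varepsilon$. We work on this event, which does not depend on $\Theta$. On it, every $x\in\prod_rS^r_y$ has at least that many examples of class $y$ within distance $2\varepsilon$.

Let $\Theta$ be a local minimum that satisfies the margin condition. Since $\um\ge\log K$, we have $P_{iy_i}\ge1/2$. Fix $y\ne j$, and let $x$ combine inputs of class $y$ that attain the minima $a_r(y,j)$. An example of class $y$ within distance $2\varepsilon$ of $x$ has $D_{ij}\le4B\varepsilon\sum_r\rho_r^L\le4B\varepsilon\rho^L$. Lemma~\ref{lem:defect} gives
\begin{equation}\label{eq:iiddefect}
\Delta\le4B\rho^L/\Lambda+\log(4\Lambda^d/c_0).
\end{equation}

\paragraph{The scale of the heads.} We have $|\sum_ru^r_{ij}|\le2B\rho^L$. All margins are positive and every class occurs, so $|b_y-b_j|\le2B\rho^L$. Hence $\gamma\rho^L\le u_{ij}\le4B\rho^L$, and in particular $\rho^L\ge(\log K)/(4B)$. From \eqref{eq:first} and the definition of $Z$,
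\[
\gamma\rho^{L-2}\le\kappa\le4B\rho^{L-2},\qquad\tfrac12e^{-4B\rho^L}\le Z\le Ke^{-\gamma\rho^L}.
\]
Since $\lambda_n=LZ\kappa$, we obtain
\[
\gamma\rho^L-\log(4BLK\rho^{L-2})\le\Lambda\le4B\rho^L+\log\frac2{L\gamma\rho^{L-2}}.
\]
Thus $\rho^L\asymp\Lambda$, uniformly over the local minima considered.

\paragraph{Conclusion.} By \eqref{eq:iiddefect}, $\Delta=O(\log\Lambda)$. By \eqref{eq:gap} and $\kappa\ge\gamma\rho^{L-2}$, every survivor has $m_r=\Omega(\rho^L)=\Omega(\Lambda)$. For large $n$, Lemma~\ref{lem:indep} therefore applies to all survivors. At least one modality survives because the margins are positive. \qed

\paragraph{The margin condition near the optimum.} Suppose some parameter has all margins at least one on the support of $\mathcal P$. Multiplying its heads by $\Lambda^{1/L}$ and its bias by $\Lambda$ shows that $\min J=O(\lambda_n\Lambda^{2/L})$, with a constant that depends on this parameter. Any point within a fixed factor of the minimum has $\rho^L=O(\Lambda)$ and $\ell_i=O(n\lambda_n\Lambda^{2/L})$ for all $i$. If $\lambda_n\le n^{-2}$, this gives $\um\ge\Lambda/3$ for large $n$, and the margin condition follows.

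\subsection{Proof of Proposition~\ref{prop:sharp}}

In (a)--(c) we use the encoders $f_r=|\theta_r|^Lx$, with $\theta_r\in\RR$ and $x\in\RR^K$, and uniform weights. Let $Q=I-\mathbf 1\mathbf 1^\top/K$.

(a) Let $V$ be the space of $K\times K$ matrices with zero row and column sums, and let $M=\dim V=(K-1)^2$. Choose $e_1,\dots,e_M$ that sum to zero and span the traceless matrices in $V$. The matrices $g_r=Q/M+e_r$ form a basis of $V$, with $\sum_rg_r=Q$ and $\operatorname{tr}g_r=(K-1)/M$. Take one example of each class $y$, and let its $r$-th input be row $y$ of $g_r$. This training set is recombinable.

Use the coordinates $t_r=|\theta_r|^L>0$ and $b$, with $\sum_jb_j=0$. The matrix of logits is $\sum_rt_rg_r+\mathbf 1b^\top$. At $t_1=\dots=t_M=t$ and $b=0$, all margins equal $t$, and each wrong class has probability $P=1/(e^t+K-1)$. The gradient in $b$ vanishes by symmetry, and
\[
\frac{\partial J}{\partial t_r}=-\frac{P(K-1)}M+\frac\lambda Lt^{2/L-1}.
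\]
For all small $\lambda$ this has a zero $t=t(\lambda)$ with $t(\lambda)\to\infty$. The resulting critical point is interpolating when $\lambda$ is small.

For a variation $H=\sum_rc_rg_r+\mathbf 1\beta^\top$ of the logits, the Hessian of $\ell_y$ is the variance of row $y$ of $H$ under the softmax distribution. For large $t$, the Hessian of $\cL$ is therefore at least
\[
\frac P{2K}\sum_{y\ne j}(H_{yy}-H_{yj})^2 .
\]
The sum is a fixed positive definite form in $(c,\beta)$. Indeed, if every row of $H$ is constant, then $QHQ=\sum_rc_rg_r=0$, so $c=0$ and then $\beta=0$. The Hessian of the penalty has norm $O(\lambda t^{2/L-2})=O(P/t)$. For small $\lambda$ the point is thus a local minimum, and all $M$ modalities survive.

(b) Take one example of each class $y$, with all $M$ inputs equal to row $y$ of $Q$. For $L=2$, the objective depends on the heads only through $\sum_r\theta_r^2$. Its minimum tends to zero with $\lambda$, so for small $\lambda$ a minimizer is interpolating and this sum is positive. Split the sum equally among the modalities.

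(c) For each $r\in[M]$ and $y\in[2]$, take an example of class $y$ whose $r$-th input is row $y$ of $Q$ and whose other inputs are zero. Global minima are interpolating for small $\lambda$. If $\theta_r=0$, the two examples indexed by $r$ have the same logits, so the point is not interpolating.

(d) Let $\Theta^\circ$ minimize $J$ subject to $\theta_q=0$ for all $q\ne r$. It exists by the compactness shown in the proof of Theorem~\ref{thm:exclusion}(b). Scaling up the head and bias of a separating parameter shows that $J(\Theta^\circ)\to0$ as $\lambda\to0$. So $\Theta^\circ$ is interpolating for small $\lambda$. Cross-entropy is $2$-Lipschitz in the logits for the sup norm. Comparing any $\Theta$ with the point obtained by setting its heads $\theta_q$, $q\neq r$, to zero gives
\[
J(\Theta)\ge J(\Theta^\circ)+\sum_{q\ne r}\Big(\frac\lambda2\rho_q^2-2B\rho_q^L\Big).
\]
The sum is nonnegative near $\Theta^\circ$ because $L>2$. \qed

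\section{Proofs for Joint Training without Weight Decay}

\subsection{Proof of Theorem~\ref{thm:area}}

\paragraph{Factorization.} Let $E_r^\pm=\operatorname{avg}_{x\in S_r^\pm}e^{\mp f_r(\theta_r;x)}$. Before minimizing over $b$, the joint loss equals $\frac12(e^{-b}\prod_rE_r^++e^b\prod_rE_r^-)$. Minimizing this expression and its uni-modal analogue gives
\begin{equation}\label{eq:factor}
\cL_r=\sqrt{E_r^+E_r^-},\qquad b_r=\tfrac12\log\frac{E_r^+}{E_r^-},\qquad\cL^{\rm joint}=\prod_r\cL_r,\qquad b=\sum_rb_r .
\end{equation}
In particular, $F=\sum_rF_r$.

The function $\log\cL^{\rm joint}$ is a sum of functions of disjoint blocks of variables. It is differentiable exactly where each summand is. The Clarke subdifferential is the convex hull of the limits of gradients, so $\partial\cL^{\rm joint}$ is the Cartesian product of the sets $(\cL^{\rm joint}/\cL_r)\,\partial\cL_r$. A curve is therefore a joint run if and only if, almost everywhere,
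\begin{equation}\label{eq:block}
\dot\theta_r\in-\frac{\cL^{\rm joint}(\theta)}{\cL_r(\theta_r)}\,\partial\cL_r(\theta_r)\qquad\text{for all }r.
\end{equation}

\paragraph{From a joint run to uni-modal runs.} Define $s_r(0)=0$ and $\dot s_r=\cL^{\rm joint}/\cL_r$. This derivative is continuous and positive. By \eqref{eq:block}, the formula $\nu_r(s_r(t))=\theta_r(t)$ defines a gradient flow of $\cL_r$ on $[0,s_r(\infty))$. If $s_r(\infty)<\infty$, this flow has finite length and hence a limit, and we continue it from that limit. The identity $\cL_r\,ds_r=\cL^{\rm joint}\,dt$ gives the equality of areas.

If $s_r(\infty)=\infty$, then $A_r=\tau(\infty)$. If $s_r(\infty)<\infty$, then $\tau(\infty)$ is finite and $A_r>\tau(\infty)$. The second case cannot hold for all $r$. If it did, $\theta(t)$ would converge, $\cL^{\rm joint}$ would stay away from zero, and $\tau(\infty)$ would be infinite. Hence $\tau(\infty)=\min_rA_r$, and both conclusions follow.

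\paragraph{From uni-modal runs to a joint run.} For $\tau\in[0,A)$, let $s_r(\tau)$ be the time at which $\nu_r$ has accumulated area $\tau$. Put $\theta_r=\nu_r(s_r(\tau))$, and define $t$ by $dt=d\tau/\prod_q\cL_q$. Then \eqref{eq:block} holds. For a modality $r$ with $A_r=A$, we have $s_r(\tau)\to\infty$ as $\tau\to A$. Also $dt/ds_r=1/\prod_{q\ne r}\cL_q$ is bounded below, because the losses do not increase. So the joint run is defined for all $t\ge0$. \qed

\subsection{The Area of a Uni-modal Run}

Fix a modality and drop the index $r$ from $f$, $\nu$ and $S^\pm$. Index the $N=|S^+||S^-|$ pairs $(x^+,x^-)\in S^+\times S^-$ by $k$, and let $d_k(\nu)=\frac12(f(\nu;x^+)-f(\nu;x^-))$. By \eqref{eq:factor},
\begin{equation}\label{eq:pairs}
N\cL_r^2=\sum_ke^{-2d_k}.
\end{equation}
In this subsection, put $G=-\log\cL_r$, $h=\frac12\log N$, $H=G-h$ and $\rho=\|\nu\|$. The run fits exactly when $H$ becomes positive. By homogeneity and continuity, there is a constant $B>0$ with $|d_k|\le B\rho^L$ for all $k$.

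\begin{lemma}\label{lem:run}
Let $f$ be positively homogeneous of degree $L\ge1$, and parametrize the run by its accumulated area $\tau\in[0,A_r)$.
\begin{itemize}
\item[(i)] If the run does not fit, then $A_r=\infty$.
\item[(ii)] If it fits, then $\rho\to\infty$, the ratio $H/\rho^L$ tends to some $\gamma_r>0$, and $d\rho/d\tau=(L\gamma_r+o(1))\rho^{L-1}$ almost everywhere as $\tau\to A_r$. Moreover, $A_r<\infty$ if and only if $L>2$.
\item[(iii)] If $L>2$ and $\rho(0)>0$, then $A_r\ge\rho(0)^{2-L}/(L(L-2)B)$. If also $H(0)>0$, then $A_r\le\rho(0)^2/(L(L-2)H(0))$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (i) we have $\cL_r\ge e^{-h}$ for all time, so $A_r=\infty$.

Primes will denote derivatives in $\tau$. We have $\nu'=g\in\partial G(\nu)$, and $G'=\|g\|^2$ almost everywhere by (F2). Let $\pi_k=e^{-2d_k}/\sum_le^{-2d_l}$. Differentiating $G$ along rays gives
\[
\langle\nu,g\rangle=L\sum_k\pi_kd_k .
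\]
This holds at points of differentiability. The right side is continuous, so it holds for all Clarke subgradients. By \eqref{eq:pairs}, $d_k=G-\frac12\log(N\pi_k)$. Since $0\le\sum_k\pi_k\log(N\pi_k)\le\log N$, we get
\begin{equation}\label{eq:euler}
LH\le\rho\rho'=\langle\nu,g\rangle\le L(H+h),\qquad|\rho\rho'|\le LB\rho^L .
\end{equation}

Suppose $H(\tau_0)>0$. From then on $H>0$ and $\rho'>0$, and
\[
H'=\|g\|^2\ge(\rho')^2\ge LH\rho'/\rho .
\]
This is the monotonicity argument of \cite{lyu}. It shows that $H/\rho^L$ is nondecreasing. The ratio is at most $B$ by \eqref{eq:euler}, so it has a limit $\gamma_r>0$. With $\gamma^0=H(\tau_0)/\rho(\tau_0)^L$, we also obtain
\begin{equation}\label{eq:growth}
L\gamma^0\rho^{L-1}\le\rho'\le LB\rho^{L-1}.
\end{equation}

If $\rho$ were bounded, then $\cL_r$ would stay away from zero and $A_r$ would be infinite. The lower bound in \eqref{eq:growth} would then make $\rho$ unbounded. Hence $\rho\to\infty$, and \eqref{eq:euler} gives the asymptotics of $\rho'$. By \eqref{eq:growth}, $A_r-\tau_0$ is comparable to $\int_{\rho(\tau_0)}^\infty z^{1-L}\,dz$, which is finite exactly when $L>2$. This proves (ii).

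For (iii), the inequality $\rho'\le LB\rho^{L-1}$ holds throughout the run, and a run of finite area must reach $\rho=\infty$. Integration gives the lower bound. Integrating the left inequality of \eqref{eq:growth} with $\tau_0=0$ gives the upper bound.
\end{proof}

\begin{lemma}\label{lem:atoms}
If $\nu(0)$ has a density, then $\Pr(A_r=a)=0$ for every finite $a$.
\end{lemma}

\begin{proof}
Let $\Phi_s$ be the semiflow, and regard $A_r$ as a Borel function of the initial point. The semigroup property gives
\[
A_r(z)=\int_0^s\cL_r(\Phi_{s'}z)\,ds'+A_r(\Phi_sz).
\]
So $A_r$ is strictly decreasing along flow lines wherever it is finite.

By (F1), $\cL_r$ is $C^2$ on an open set $U$ of full measure, and solutions are unique while they remain in $U$. A critical point in $U$ is fixed by the flow and has infinite area. Every other point of $U$ has a neighborhood with $C^1$ coordinates in which the flow lines are parallel segments. The Borel set $\{A_r=a\}$ meets each segment at most once. It is therefore null in that neighborhood by Fubini's theorem. Countably many such neighborhoods cover the non-critical points of $U$.
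\end{proof}

\subsection{Proof of Theorem~\ref{thm:winner}}

Suppose $\nu_r$ fits. By Lemma~\ref{lem:run}, $\|\nu_r\|\to\infty$. Change time by $d\tilde s=ds/(2N\cL_r)$. Since $\cL_r$ does not increase, $\tilde s\to\infty$. In the new time, $\nu_r$ is a gradient flow of the function in \eqref{eq:pairs}, whose value is eventually below one. By (F5), $\nu_r/\|\nu_r\|$ converges to a unit vector $\bar\nu_r$.

From \eqref{eq:factor}, $b_r=-\frac12(\min_{S_r^+}f_r+\max_{S_r^-}f_r)+O(1)$. The normalized logit therefore converges to
\[
\bar F_r(x)=f_r(\bar\nu_r;x)-\frac12\Big(\min_{x'\in S_r^+}f_r(\bar\nu_r;x')+\max_{x'\in S_r^-}f_r(\bar\nu_r;x')\Big).
\]
Its training margin is $\min_kd_k(\bar\nu_r)$. This equals the number $\gamma_r$ of Lemma~\ref{lem:run}, because $H\le\min_kd_k\le H+h$ by \eqref{eq:pairs}.

(a) The criterion for finite area is Lemma~\ref{lem:run}(i) and (ii). The areas are independent and have no finite atoms by Lemma~\ref{lem:atoms}. Almost surely, no two finite areas coincide. If some run fits, there is thus a unique minimizer $r_*$, and its run fits. By Theorem~\ref{thm:area}, $s_{r_*}(t)\to\infty$ and all other encoders converge. In the sum $F=\sum_rF_r$, the terms with $r\ne r_*$ stay bounded for each $X$. Dividing by $\|\theta_{r_*}(t)\|^L\to\infty$ gives the stated limit.

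(b) All areas are infinite by Lemma~\ref{lem:run}. Theorem~\ref{thm:area} then gives $\tau(t)\to\infty$ and $s_r(t)\to\infty$ for every $r$. Integrating $d\rho_r/d\tau=(L\gamma_r+o(1))\rho_r^{L-1}$ for $L=2$ and $L=1$ gives the two growth laws. \qed

\subsection{Proof of Corollary~\ref{cor:fail}}

(a) Wherever $\bar F_{r_*}(X^{r_*})\ne0$, the predictions of the joint network and of the uni-modal network $r_*$ both eventually equal its sign. Dominated convergence shows that their test errors have the same limit.

(b) Choose a parameter $z$ with $\min_kd_k(z)>0$, and a small ball $U$ around it on which this minimum stays bounded away from zero. For initializations in $tU$ with $t$ large, $H(0)\ge\min_kd_k-h$ is at least a constant multiple of $t^L$. Lemma~\ref{lem:run}(iii) then gives $A_r=O(t^{2-L})$. A nondegenerate Gaussian gives positive probability to $tU$, so $\Pr(A_r<\varepsilon)>0$ for every $\varepsilon>0$. All areas are positive, so for small $\varepsilon$ we also have $\Pr(A_q>\varepsilon\text{ for all }q\ne r)>0$. By independence, $r$ wins with positive probability.

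If the other initializations are multiplied by $\sigma\to0$, their areas tend to infinity almost surely, by the lower bound in Lemma~\ref{lem:run}(iii). The area $A_r$ is unchanged. The probability that $r$ wins therefore tends to $\Pr(A_r<\infty)=\Pr(\nu_r\text{ fits})$. \qed

\end{document}
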